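# Hardware-efficient ansatz with a hidden time-reversal symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hardware-efficient ansatz (HEA) alternates single-qubit rotations with a fixed layer of CZ gates, and it is often treated as a generic local circuit. We ask how deep it must be to reproduce what an ordinary circuit does in one layer. The answer depends on the parity of the vertex degrees, because the HEA commutes with time reversal away from the vertices of odd degree. On an even ring or torus, its best fidelity with the Heisenberg ground state over all depths is exactly $1/2$, and its best energy is the midpoint of the gap. On any connected bounded-degree graph, the depth needed for an arbitrary layer of two-qubit gates is of order $R+1$, where $R$ is the largest distance to the nearest odd-degree vertex. On an open chain, the HEA thus needs linear depth to prepare a product of Bell pairs or to form a unitary 2-design. Finally, for every translation-invariant, time-reversal-invariant gapped chain with a unique ground state, we prove that the optimal error in the energy density at depth $p$ is of order exactly $1/p$. The lower bounds hold for all parameters, so no initialization or optimizer can avoid them.

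---

A variational quantum algorithm can succeed only if its circuit is trainable and contains a good solution. For the hardware-efficient ansatz (HEA) [1], most theoretical work has addressed trainability, starting from the discovery of barren plateaus [2]. Park, Kang, and Huh [3] showed that the HEA with CZ entanglers has constant gradients near the origin, in any depth and on any finite-dimensional lattice. They concluded that expressivity may then be the more serious problem.

What is known about expressivity is encouraging. Iwakiri and Kanno [4] proved that HEAs built from CZ or CNOT ladders on an open chain are universal. Related constructions appeared earlier for globally controlled chains [5] and for cluster states [6]. However, universality does not say how deep the HEA must be to match an ordinary circuit, nor whether the lattice matters.

In this paper, we answer both questions. We start from the circuit identity of Ref. [3], which trades the CZ layers for rotations generated by Pauli strings of weight $\deg(j)+1$. These weights are odd when the degrees are even. Odd-weight generators are the exceptional case in the classification of Bremner, Dodd, Nielsen, and Bacon [7], and the gates they generate conserve the $N$-tangle [8,9]. This quickly yields a criterion for universality.

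Our main results show that the obstruction survives on lattices where the HEA *is* universal, including open chains and square lattices. In the bulk of such a lattice, the circuit respects time reversal, while its product input breaks it. The output therefore carries a perfect order parameter in every lightcone. We determine, up to constant factors, the depth needed to remove this order and the energy it costs until then.

*Ansatz and time reversal.*— Let $G$ be a connected graph on $N\ge3$ qubits, with edge set $E$. As in Ref. [3], the HEA of depth $p$ is $U=V_p\cdots V_1$, where
$$
V_i=W\prod_j e^{-iZ_j\theta_{i,j+N}/2}\prod_j e^{-iX_j\theta_{i,j}/2},\qquad W=\prod_{\{a,b\}\in E}\mathrm{CZ}_{ab}. \tag{1}
$$
The output is $|\psi\rangle=U|\psi_0\rangle$, where $|\psi_0\rangle$ is a pure product state. All optima below are taken over the parameters and over this input. Fidelity means squared overlap.

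We call a vertex *odd* if its degree is odd. Let $r(v)$ be the distance from $v$ to the nearest odd vertex, and let $R=\max_v r(v)$. We have $R=O(1)$ for the honeycomb and heavy-hexagon lattices, $R=N/2-1$ for an open chain of even length, and $R\approx L/2$ for an open $L\times L$ square lattice. Rings and square tori have no odd vertex, so $R=\infty$.

Time reversal is the antiunitary operator $\mathcal T$ given by complex conjugation followed by $Y^{\otimes N}$. We write $\tilde A=\mathcal TA\mathcal T^{-1}$ and call $A$ *invariant* if $\tilde A=A$. A Pauli string of weight $w$ satisfies $\tilde P=(-1)^wP$. Invariant Hamiltonians, such as Heisenberg and XYZ models without fields, are thus sums of even-weight strings. On the other hand, a rotation $e^{i\theta P}$ is invariant when $P$ has odd weight.

For a set $S$ of qubits, let $Z_S=\prod_{j\in S}Z_j$. Since $\widetilde{\mathrm{CZ}}_{ab}=-Z_aZ_b\,\mathrm{CZ}_{ab}$, we have
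$$
\tilde W=(-1)^{|E|}\,Z_{\rm odd}\,W, \tag{2}
$$
where "odd" denotes the set of odd vertices. The symmetry is therefore violated only at those vertices.

**Lemma 1.** *Let $p\le r(v)$, and let $\sigma$ be a traceless Hermitian operator on qubit $v$. Then $A=U\sigma U^\dagger$ is supported within distance $p$ of $v$ and satisfies $\tilde A=-A$. The same holds for $U^\dagger\sigma U$.*

*Proof.* We have $\tilde\sigma=-\sigma$. Single-qubit rotations are invariant and do not enlarge supports. Before the $i$-th conjugation by $W$, the evolved operator $B$ is supported within distance $i-1<r(v)$ of $v$. Hence $\tilde B$ commutes with $Z_{\rm odd}$, and Eq. (2) gives $\widetilde{WBW}=W\tilde BW$. ∎

Choose $\sigma$ to be the Pauli operator along the Bloch vector of the input at $v$. We obtain an *order parameter* $A_v$, by which we mean a Hermitian operator with
$$
A_v^2=1,\qquad \tilde A_v=-A_v,\qquad A_v|\psi\rangle=|\psi\rangle .
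$$
It has two consequences. First, let $\rho$ be the marginal of a target state $|\phi\rangle$ on the support of $A_v$. Then
$$
|\langle\phi|\psi\rangle|^2\le\frac{1+\mathrm{Tr}[\rho A_v]}{2}\le\frac12+\frac14\|\rho-\tilde\rho\|_1 . \tag{3}
$$
This equals $1/2$ for an invariant target. Second, $\mathcal T|\psi\rangle$ has $A_v=-1$, so it is orthogonal to $|\psi\rangle$. The two states have the same energy under any invariant Hamiltonian $H$. If $E_0\le E_1$ are the two lowest eigenvalues of $H$, counted with multiplicity, it follows that
$$
\langle H\rangle\ge\frac{E_0+E_1}{2}. \tag{4}
$$
By linearity, Eq. (4) also holds for mixed states in which an order parameter equals $+1$.

*Unreachable ground states in any depth.*— When $R=\infty$, these bounds apply at every depth. The next theorem shows that there is no other obstruction.

**Theorem 1.** *If $G$ has an odd vertex, then every $N$-qubit unitary is an HEA of some depth, up to a phase. If $G$ has no odd vertex, then every HEA is invariant up to a phase, and the following statements hold.*

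1. *For odd $N$, every pure state is an output.*
2. *For even $N$, the outputs are exactly the states with $\langle\psi|\mathcal T\psi\rangle=0$. For every invariant Hamiltonian, the minimum energy over all depths is $(E_0+E_1)/2$. If the ground state is unique, the maximum fidelity with it is $1/2$.*

The proof is in Appendix A. For example, the Heisenberg antiferromagnet on a ring or square torus of even side length has a unique ground state [10], so the HEA on the same graph never exceeds fidelity $1/2$ with it. On a ring of four qubits, $H=\sum_j(X_jX_{j+1}+Y_jY_{j+1}+Z_jZ_{j+1})$ has $E_0=-8$ and $E_1=-4$, and the best energy of the HEA is $-6$.

*Depth needed for one layer of gates.*— Deleting one edge of a ring restores universality. However, the effect of the two new odd vertices has to travel to the rest of the system. We show that this travel time determines the cost of compiling on every bounded-degree graph.

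**Theorem 2.** *Suppose that $G$ has an odd vertex and maximum degree at most $z$.*

1. *Every layer of two-qubit gates on disjoint edges equals, up to a phase, an HEA of depth at most $C_z(R+1)$. The constant $C_z$ depends only on $z$, and no ancillas are used.*
2. *Let $p\le R$. There is an edge $e$ such that $\|U-e^{i\alpha}\mathrm{CZ}_e\|\ge1/\sqrt2$ for all parameters and all $\alpha$. Every output has fidelity at most $1/2$ with every invariant pure state. For every parameter distribution, the two-copy channel obtained by averaging $U\otimes U$ has diamond-norm distance more than $1/2$ from its Haar counterpart.*

The proof is in Appendix B. The difficulty in the first part is that a layer may contain of order $N$ gates that violate the symmetry, while $G$ may have only two odd vertices. We show that nearby violations can be merged into one, so that all of them can be moved along a spanning forest in parallel.

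Theorem 2 extends the universality results of Refs. [4–6] in three ways. First, it covers all bounded-degree graphs, and its overhead is optimal up to a constant. Second, the lower bound applies to very simple states. A product of neighboring singlets needs one layer of an ordinary circuit, but it needs $p\ge N/2$ in the HEA on an open chain. Finally, suitable one-dimensional random circuits form approximate unitary designs in depth $O(\log N)$ [11], whereas the HEA needs linear depth. Our test for this last statement is the invariant-state test used for group designs in Refs. [12,13].

*Solving gapped Hamiltonians.*— For large systems, the energy per qubit is a more useful measure than the fidelity. We consider a chain of unit cells with $q$ qubits each, and $H=\sum_xh_x$. Here $h_x$ is a fixed invariant Hermitian operator $h$ acting on cells $x$ and $x+1$. We make two standard assumptions.

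- **(G1)** The infinite chain has a unique ground state $\omega$.
- **(G2)** On rings of $n$ cells, $E_1-E_0\ge\Delta>0$ for all large $n$.

They hold, for example, for the alternating Heisenberg antiferromagnet with weak bonds between the dimers [14]. Consider the least energy above the ground state, per qubit, that the HEA attains on an open chain with depth at most $p$. Let $\varepsilon(p)$ be its limit inferior as $N\to\infty$.

**Theorem 3.** *Under (G1) and (G2), there is a constant $C$ such that, as $p\to\infty$,*
$$
\frac{\Delta-o(1)}{4p}\le\varepsilon(p)\le\frac Cp .
$$

The lower and upper bounds are proved in Appendices C and D. For the lower bound, we cut the output into pieces of about $2p$ qubits, each containing an order parameter. Closing a piece into a ring naively would cost an energy of order $\|h\|$, which can exceed $\Delta/2$. We close it with a recovery channel instead, at an arbitrarily small cost, and then apply Eq. (4).

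The rate $1/p$ does not improve when the correlation length is small, or even zero. In contrast, ordinary circuits prepare normal matrix product states with an error that decays exponentially in the depth [15]. The closest earlier result is due to Bravyi, Kliesch, Koenig, and Tang [16], who derived a $1/p$ error for the Ising ring from the spin-flip symmetry of QAOA. There, a symmetric state fails to reach a symmetry-breaking target. Here, the roles are exchanged, the symmetry was not built in on purpose, and the bound holds for all gapped chains of the stated kind.

In higher dimensions, we obtain the exact order for the simplest invariant target.

**Theorem 4.** *Let $G$ be an open or periodic $D$-dimensional cubic lattice of even side $L$, covered by disjoint nearest-neighbor dimers. Let $H$ count the dimers that are not in the singlet state. For $1\le p\le L/8$, the best energy of the HEA with depth at most $p$ is $\Theta(N/p^D)$, and its best ground-state fidelity is $\exp[-\Theta(N/p^D)]$. The constants depend only on $D$.*

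The proof is in Appendix D.

*Conclusion and outlook.*— The expressivity of the HEA with CZ entanglers is controlled by the distance to the odd vertices. This gives a design rule that is independent of trainability: odd vertices should be dense. On a square lattice, this can be achieved by *removing* CZ gates until a brick-wall lattice remains, after which ordinary circuits compile with constant overhead.

Our bounds do not explain the Heisenberg simulations of Ref. [3], which include a field and have $p\gg R$. We also leave two questions open. One is whether the law $p^{-D}$ holds for general gapped invariant Hamiltonians when $D\ge2$. The other is whether a circuit of depth $d$ can be compiled in depth $O(d+R)$, improving on the bound $O(d(R+1))$ from Theorem 2.

## Appendix A: Gates generated by the ansatz

This appendix identifies the local gates that the HEA implements in constant depth and then proves Theorem 1. Global phases of circuits are ignored. If $\tilde g=e^{i\alpha}g$, then $e^{i\alpha/2}g$ is invariant, so we need not distinguish invariance from invariance up to a phase.

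### 1. The local Lie algebra

Let $\mathcal N(j)$ be the set of neighbors of $j$, and let $\Lambda_j=WX_jW=X_jZ_{\mathcal N(j)}$. By the identity of Ref. [3], two consecutive blocks equal four layers of rotations, generated by $\{X_j\}$, $\{Z_j\}$, $\{\Lambda_j\}$, and $\{Z_j\}$, with independent angles. We call these rotations *elementary*. Any collection of elementary rotations with disjoint supports costs two blocks.

The next lemma is a special case of Ref. [7]. We include a short proof.

**Lemma A.1.** *Let $S$ be a connected set of at least two vertices, and let $\bar S$ consist of $S$ and its neighbors. Consider the Lie algebra generated by $iX_j,iZ_j$ for $j\in\bar S$ and $i\Lambda_j$ for $j\in S$. It contains $iP$ for every odd-weight string $P$ on $\bar S$. If $S$ contains an odd vertex, it equals $\mathfrak{su}(2^{|\bar S|})$.*

*Proof.* Call a set *available* if the algebra contains a string with exactly that support. By single-qubit rotations, it then contains all such strings. We use the following rule:

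(∗) If $A$ and $B$ are available and $C\subseteq A\cap B$ has odd size, then $(A\triangle B)\cup C$ is available.

Indeed, choose strings on $A$ and $B$ that differ on $C$ and agree on the rest of $A\cap B$. They anticommute, and their product has the stated support.

Call a set *full* if all its subsets of odd size are available. Taking $A=B$ in (∗) shows that available sets are full. Also, a set is full once all its triples are available, because (∗) extends an available set by a triple that meets it in one point.

The union of two intersecting available triples is full. If they share one point, their union is available. If they share two, (∗) gives the other two triples of the union.

More generally, let $A$ and $B$ be full sets of size at least three with a common point $c$. Every triple $\{c,x,y\}\subseteq A\cup B$ lies in the union of two available triples through $c$, so it is available. Every other triple $\{x,y,w\}$ lies in $\{c,x,y\}\cup\{c,x,w\}$. Thus $A\cup B$ is full.

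The sets $\{j\}\cup\mathcal N(j)$ with $j\in S$ are available. Those with $\deg(j)\ge2$ cover $\bar S$ and are linked by intersections. Hence $\bar S$ is full.

An odd vertex in $S$ provides a nonempty available set $A$ of even size. Let $B$ be any even set meeting $A$ at a point $c$. Applying (∗) to $A$ and the odd set $(A\triangle B)\cup\{c\}$, with $C=\{c\}$, shows that $B$ is available. A nonempty even set disjoint from $A$ is reached through a pair that meets both. ∎

### 2. Local gates in constant depth

On $n$ qubits, $\mathcal T^2=(-1)^n$. For even $n$, the vectors fixed by $\mathcal T$ form a real space of dimension $2^n$, and the invariant unitaries form $O(2^n)$. For odd $n$, they form the compact symplectic group, which is connected. In both cases the Lie algebra is spanned by the operators $iP$ with $P$ of odd weight.

An invariant gate with an idle qubit always lies in the identity component. For even $n$, this follows by viewing it as a gate on $n-1$ qubits.

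**Lemma A.2.** *Let $G$ have maximum degree at most $z$. Consider gates on disjoint sets of diameter at most $b$. Suppose that each gate either is invariant and leaves some qubit of $G$ idle, or lies within distance $b$ of an odd vertex. Then their product is an HEA of depth $O_{z,b}(1)$.*

*Proof.* For each gate, choose a connected set $S$ of bounded size, with $|S|\ge2$, that contains its support. Include an idle qubit in the first case and an odd vertex in the second. By Lemma A.1, the gate belongs to the compact connected group generated by the elementary rotations associated with $S$.

If finitely many one-parameter subgroups generate a compact connected Lie group, then words of bounded length cover the group [17]. Only finitely many local configurations occur for given $z$ and $b$, so this length is $O_{z,b}(1)$. Finally, divide the gates into $O_{z,b}(1)$ classes within which the sets $\bar S$ are disjoint, and run each class in parallel. ∎

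### 3. Proof of Theorem 1

Apply Lemma A.1 with $S$ equal to the whole vertex set. If there is an odd vertex, we obtain $SU(2^N)$. Otherwise, Eq. (2) shows that every HEA is invariant up to a phase, and the lemma shows that the whole identity component is reached. For odd $N$, this is the symplectic group, which is transitive on unit vectors.

For even $N$, write $\psi=(a+ib)/\sqrt2$ with $a,b$ fixed by $\mathcal T$. Then
$$
2\langle\mathcal T\psi|\psi\rangle=\|a\|^2-\|b\|^2+2i\langle a|b\rangle ,
$$
where $\langle a|b\rangle$ is real. For a unit vector $\psi$, this vanishes exactly when $a,b$ are orthonormal. It vanishes for the input and for every output by Lemma 1. Since $SO(2^N)$ is transitive on orthonormal pairs, every such state is an output.

An invariant Hamiltonian has an orthonormal eigenbasis fixed by $\mathcal T$. Taking $a,b$ to be its two lowest eigenvectors attains Eqs. (3) and (4). ∎

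## Appendix B: Optimal depth for a layer of gates

Here we prove Theorem 2. The upper bound rests on the following merging step.

**Lemma B.1.** *Let $F$ be a product of CZ gates on a set $X$ of qubits, and let $a,b\in X$ be distinct. Then $F=K\,\mathrm{CZ}_{ab}^{\,s}K'$ up to a phase, where $s\in\{0,1\}$ and $K,K'$ are invariant unitaries on $X$.*

*Proof.* As in Eq. (2), $\tilde F=\pm FZ_T$, where $T$ is the set of qubits touched by an odd number of the gates. The size of $T$ is even. If $T$ is empty, take $s=0$.

Otherwise, $Z_T$ and $Z_aZ_b$ are traceless invariant involutions. Their eigenspaces have equal dimensions and are preserved by $\mathcal T$. Each eigenspace has an orthonormal basis of vectors fixed by $\mathcal T$ if $|X|$ is even, and of pairs $(u,\mathcal Tu)$ if $|X|$ is odd. Matching these bases gives an invariant unitary $Q$ with $QZ_aZ_bQ^\dagger=Z_T$.

The operator $F'=Q\,\mathrm{CZ}_{ab}Q^\dagger$ satisfies $\tilde F'=-Z_TF'$. Hence $FF'$ is invariant up to a sign, and $F=(FF'Q)\,\mathrm{CZ}_{ab}\,Q^\dagger$. ∎

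**Lemma B.2.** *Let $G$ have bounded degree, and consider a rooted forest in $G$ of height at most $R'$. Suppose that arbitrary gates on disjoint bounded-diameter sets of forest qubits, each within bounded distance of a root, can be applied together in depth $O(1)$. Then any layer of nearest-neighbor gates on the forest qubits can be applied in depth $O(R'+1)$.*

*Proof.* A two-qubit gate is a product of single-qubit gates and at most three CZ gates [18]. It is therefore enough to treat a layer of CZ gates. After splitting it into $O(1)$ sublayers, we may assume that its gates are well separated.

Write $\pi(v)$ for the parent of $v$, and call the distance from $v$ to its root its *level*. Gates touching a root are applied directly. Any other gate $\mathrm{CZ}_{ab}$ is conjugated to $\mathrm{CZ}_{a,\pi(a)}$ by swapping $b$ and $\pi(a)$. Swaps are invariant, so Lemma A.2 reduces the problem to implementing
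$$
C_S=\prod_{v\in S}\mathrm{CZ}_{v,\pi(v)}
$$
for a set $S$ of non-root vertices. Splitting $S$ into three parts, we may assume that all its levels are congruent modulo 3.

The factors commute. We apply those of level one directly and group the others by the grandparent $g$ of $v$. Let $X_g$ consist of $g$, its children, and its grandchildren. The sets $X_g$ that occur are disjoint, because the levels of the vertices $g$ are congruent modulo 3. We apply Lemma B.1 in each $X_g$, taking $a=g$ and $b$ a child of $g$. This gives
$$
C_S=(\text{gates at the roots})\;K\,C_{S'}\,K',
$$
where $K$ and $K'$ cost depth $O(1)$ by Lemma A.2. The levels in $S'$ are again congruent modulo 3, and the largest level has decreased. After at most $R'$ steps, the set is empty. ∎

*Proof of Theorem 2.* For the first part, take a shortest-path spanning forest rooted at the odd vertices. Its height is $R$, and Lemma A.2 supplies the hypothesis of Lemma B.2.

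For the second part, choose $v$ with $r(v)=R$ and an edge $e=\{v,w\}$. By Lemma 1, $UX_vU^\dagger$ is a combination of odd-weight strings. It is therefore Hilbert–Schmidt orthogonal to $\mathrm{CZ}_eX_v\mathrm{CZ}_e=X_vZ_w$. Both operators are unitary, so their distance in operator norm is at least $\sqrt2$. This distance is at most $2\|U-e^{i\alpha}\mathrm{CZ}_e\|$, which proves the first claim. The fidelity bound is Eq. (3).

For the last claim, let $|\Phi\rangle$ be the two-copy state in which each qubit forms a singlet with its copy. For Hermitian $A$,
$$
\langle\Phi|A\otimes A|\Phi\rangle=2^{-N}\,\mathrm{Tr}[A\tilde A].
$$
With $A=U^\dagger Z_vU$, this equals $-1$ for every HEA of depth $p\le R$. The Haar average of $A\otimes A$ is $(2^N\,\mathrm{SWAP}-1)/(4^N-1)$, whose norm is $1/(2^N-1)$. Measuring $Z_v\otimes Z_v$ after applying the two channels to $|\Phi\rangle$ thus shows that their distance is at least $1-1/(2^N-1)>1/2$. ∎

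## Appendix C: Lower bound for gapped chains

This appendix proves the lower bound in Theorem 3. We shift $h$ so that $\omega(h)=0$, and we write $E_0(n)$ for the ground energy of the ring with $n$ cells. Distances between states are in trace norm.

### 1. Known results that we use

**(F1)** A translation-invariant state of the infinite chain is a ground state exactly when it minimizes the energy per cell. A unique ground state is pure [19]. By (G1), every translation-invariant state other than $\omega$ therefore has positive energy per cell.

**(F2)** In a unique gapped ground state of a local Hamiltonian, connected correlations between regions of fixed size decay exponentially with distance. The constants depend only on the gap, the interaction, and the sizes of the regions [20].

**(F3)** For a finite-dimensional state $\rho_{XYZ}$, there is a channel $\mathcal R$ from $Y$ to $YZ$ such that [21]
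$$
\mathcal R(\rho_Y)=\rho_{YZ},\qquad \|\mathcal R(\rho_{XY})-\rho_{XYZ}\|_1\le2\sqrt{I(X:Z|Y)} .
$$

We record two consequences. First, every state of a finite open chain has energy at least $-\|h\|$. Otherwise, tiling the line with copies of it and averaging over translations would contradict (F1).

Second, the marginal of $\omega$ on $n$ cells shows that $E_0(n)\le\|h\|$. For large $n$, the ring ground states are unique and hence translation invariant. By (F1), they converge locally to $\omega$. In particular, $E_0(n)/n\to0$, and (F2) holds for $\omega$.

### 2. Joining two ends

Consider consecutive regions $c,B,M,B',c'$. Here $c$ and $c'$ are single cells, $B$ and $B'$ have $\ell$ cells each, and $M$ has $m$ cells. Let $H_J$ be the sum of the $2\ell+m+1$ bonds within their union.

Recovery channels were used to patch states together in Ref. [22]. We need control of the total energy of the patch, and the exact identity in (F3) provides it.

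**Lemma C.1.** *For every $\eta>0$, there are $\ell$, $m$, $\delta>0$, and a channel $\mathcal R$ from $BB'$ to $BMB'$ with the following property. If a state $\sigma$ on $cBB'c'$ is within $\delta$ of $\omega_{cB}\otimes\omega_{B'c'}$, then $|\mathrm{Tr}[H_J\mathcal R(\sigma)]|\le\eta$.*

*Proof.* Let $s_k$ be the entropy of $k$ consecutive cells in $\omega$. By strong subadditivity, the increments $a_k=s_{k+1}-s_k$ are nonincreasing. They are bounded, so they converge to some $a_\infty$. Using strong subadditivity again,
$$
\begin{aligned}
I(cc':M|BB')&=S(cc'|BB')-S(cc'|BMB')\\
&\le S(c|B)+S(c'|B')-(s_{2\ell+m+2}-s_{2\ell+m})\\
&\le2(a_\ell-a_\infty).
\end{aligned}
$$
This tends to zero as $\ell\to\infty$, uniformly in $m$.

Take $\mathcal R$ from (F3), with $X=cc'$, $Y=BB'$, and $Z=M$. The marginal of $\mathcal R(\omega_{cBB'c'})$ on $BMB'$ is exactly that of $\omega$. Hence every bond has zero energy, except possibly the two that touch $c$ and $c'$. These two contribute at most $4\|h\|\sqrt{2(a_\ell-a_\infty)}$ in absolute value. We fix $\ell$ so that this is below $\eta/3$.

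Replacing the input by $\omega_{cB}\otimes\omega_{B'c'}$ changes the energy by at most
$$
(2\ell+m+1)\,\|h\|\;\|\omega_{cBB'c'}-\omega_{cB}\otimes\omega_{B'c'}\|_1 .
$$
Since $\ell$ is fixed, the last factor decays exponentially in $m$ by (F2). We fix $m$ so that the product is below $\eta/3$. Finally, we choose $\delta$ with $(2\ell+m+1)\|h\|\delta\le\eta/3$. ∎

**Lemma C.2.** *$\liminf_{n\to\infty}E_0(n)\ge0$.*

*Proof.* Fix $\eta$ and the data of Lemma C.1. Trace out $m$ consecutive cells of the ring ground state, and place $k$ independent copies of the remaining segment in a row. For large $n$, the end marginals of each segment are within $\delta/2$ of those of $\omega$. We can therefore join neighboring segments with $\mathcal R$.

Each junction has energy at most $\eta$. The bonds outside the junctions are unchanged, and each has energy $E_0(n)/n$. The resulting open chain has energy at least $-\|h\|$. Dividing by $k$ and letting $k\to\infty$ gives
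$$
0\le(n-2\ell-m-1)\frac{E_0(n)}n+\eta=E_0(n)+\eta+o(1).
$$
Since $\eta$ is arbitrary, the claim follows. ∎

### 3. Finding places to cut

**Lemma C.3.** *Fix $\ell$ and $\delta,\zeta>0$. Call a cell $x$ good if the marginal on $[x-\ell,x+\ell]$ is at distance less than $\delta/2$ from that of $\omega$. There are $\varepsilon_0>0$ and $n_0$ such that every state on $n\ge n_0$ cells with energy at most $\varepsilon_0n$ has at least $(1-\zeta)n$ good cells.*

*Proof.* Otherwise, there is a sequence of counterexamples with $n\to\infty$ and energy at most $o(n)$. Extend each to a state of the infinite chain, and let $\mu_n$ be the uniform measure on its translates by $1,\dots,n$. The state space is compact and metrizable in the weak-$*$ topology, so a subsequence of these measures converges to some $\mu$.

The barycenter of $\mu$ is translation invariant and has nonpositive energy. It therefore equals $\omega$. Since $\omega$ is pure, $\mu$ is the point mass at $\omega$. However, the set of states for which the origin is not good is closed, so it has $\mu$-measure at least $\zeta$. This is a contradiction. ∎

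### 4. Proof of the lower bound in Theorem 3

Fix $0<\eta<\Delta/4$ and $0<\zeta<1$, and take the constants from Lemmas C.1 and C.3. Let $p$ be large, and let $\psi$ be an output of depth at most $p$ on $n\gg p$ cells. If its energy exceeds $\varepsilon_0n$, it already satisfies the claimed bound. We may therefore assume that it has at least $(1-\zeta)n$ good cells.

Set $g=\lceil2p/q\rceil+2$, and let $x<y$ be good cells with $y-x\ge g$. At least $2p+1$ qubits lie strictly between them. By Lemma 1, this region supports an order parameter $A_v$. Moreover, the regions $[x-\ell,x]$ and $[y,y+\ell]$ have disjoint backward lightcones, so their joint marginal is a product.

Restrict $\psi$ to $[x-\ell,y+\ell]$ and apply $\mathcal R$, with
$$
c=\{y\},\quad B=[y+1,y+\ell],\quad B'=[x-\ell,x-1],\quad c'=\{x\}.
$$
This produces a state on a ring of $n'\ge g$ cells. The channel does not act on $[x,y]$, so this state still has $A_v=+1$. By Eq. (4), (G2), and Lemma C.2, its energy is at least $E_0(n')+\Delta/2\ge\Delta/2-\eta$ when $p$ is large. The junction contributes at most $\eta$. Hence
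$$
\sum_{u=x}^{y-1}\langle\psi|h_u|\psi\rangle\ge\frac\Delta2-2\eta . \tag{C.1}
$$

Some residue class modulo $g$ contains $k\ge(1-\zeta)n/g$ good cells. We sum Eq. (C.1) over consecutive good cells of this class. The two remaining end segments each have energy at least $-\|h\|$, so
$$
\langle\psi|H|\psi\rangle\ge(k-1)\Bigl(\frac\Delta2-2\eta\Bigr)-2\|h\| .
$$
Dividing by $N=qn$ and letting $n\to\infty$ yields
$$
\varepsilon(p)\ge\frac{(1-\zeta)(\Delta/2-2\eta)}{2p+3q}
$$
for all large $p$. Since $\eta$ and $\zeta$ are arbitrary, $\liminf_p p\,\varepsilon(p)\ge\Delta/4$. ∎

## Appendix D: Circuits that attain the bounds

In this appendix, we complete the proof of Theorem 3 and prove Theorem 4. The input is $|0^N\rangle$.

### 1. Reference qubits

For any gate $g$, the gate
$$
|0\rangle\langle0|\otimes g+|1\rangle\langle1|\otimes\tilde g \tag{D.1}
$$
is invariant. If the first qubit is in $|0\rangle$, it applies $g$ and leaves that qubit unchanged. We call such a qubit a *reference*. This is a version of the simulation of complex circuits by real ones [23].

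By Lemma A.2, any local gate near a reference costs depth $O(1)$. Since swaps are invariant, any permutation of $n$ consecutive qubits on a chain costs depth $O(n)$, by odd–even transposition sorting.

### 2. Matrix product states

We combine references with sequential generation [24] and a two-level tree structure, similar to that of Ref. [15].

**Lemma D.1.** *Consider a state of $n$ qubits on a chain whose Schmidt rank at every cut is $n^{o(1)}$. The HEA prepares it in depth $n^{1+o(1)}$ with one extra qubit, and in depth $O(n)$ with $\lceil\sqrt n\rceil$ extra qubits. In both cases, the extra qubits are returned to $|0\rangle$.*

*Proof.* The marginal on any interval has rank at most $2^a$, for an integer $a=o(\log n)$. We describe the inverse circuit.

Take a segment of $b$ qubits. For $j=1,\dots,b-a$, apply a unitary on qubits $j,\dots,j+a$ of the segment that resets qubit $j$ to $|0\rangle$. This is possible because, at that step, the marginal on these $a+1$ qubits has the same rank as the original marginal on the first $j+a$ qubits of the segment.

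Each of these unitaries is a product of $2^{O(a)}$ nearest-neighbor gates. A reference can follow the gates using $O(a)$ swaps per gate. With one reference, we thus compress the segment to $a$ qubits in depth $b\,n^{o(1)}$. Taking $b=n$ and then resetting the last $a$ qubits proves the first claim.

For the second claim, divide the chain into at most $\lceil\sqrt n\rceil$ segments of length $O(\sqrt n)$, and give each a reference. Compress all segments in parallel. Then move the compressed registers next to each other, keeping their order. They form a pure state of $O(a\sqrt n)$ qubits whose Schmidt ranks are at most $2^{2a}$. The same procedure, with $2a$ in place of $a$, resets this state in depth $n^{1/2+o(1)}$. The total depth is dominated by a constant number of permutations, each costing $O(n)$. ∎

*Proof of the upper bound in Theorem 3.* We use the following result [25]. The unique ground state of a nearest-neighbor chain of length $n$, with bounded local dimension, bounded interactions, and a constant gap, is within $1/n$ of a matrix product state with bond dimension $n^{o(1)}$.

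Fold a ring of $n$ cells, with $n$ even, by pairing cell $x$ with cell $n+1-x$. This gives a chain to which the result applies. Lemma D.1 prepares the approximating state, and a permutation of depth $O(n)$ unfolds it. Since $E_0(n)\le\|h\|$, the result has energy $O(1)$ as a state of the open chain.

Now take a stretch of $n+n'+1$ cells, where $n'=\Theta(\sqrt n)$ is even and large enough to supply the references. First, prepare the state above on $n$ cells in depth $O(n)$, using the other cells as references. Next, prepare the corresponding state on $n'$ cells in depth $n^{1/2+o(1)}$, using one qubit of the last cell as a reference.

The stretch has energy $O(1)$. By Lemma A.2, we can treat all stretches of a long chain in parallel. Each bond between stretches adds at most $\|h\|$. We thus obtain energy $O(1/n)$ per qubit in depth $O(n)$, which proves $\varepsilon(p)\le C/p$. ∎

### 3. Proof of Theorem 4

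For the lower bounds, note that all odd vertices lie on the boundary. Since $p\le L/8$, we can choose $k=\Omega(N/p^D)$ vertices with $r(v)\ge p$ and mutual distances greater than $2p+2$. Enlarge the ball of radius $p$ around each of them to a union of dimers. The enlarged regions are disjoint.

Let $P_v$ project onto singlets throughout the region of $v$, and let $\Pi_v=(1+A_v)/2$. A product of singlets is invariant, so $P_v\Pi_vP_v=P_v/2$. It follows that
$$
\langle\psi|P_v|\psi\rangle\le\|\Pi_vP_v\Pi_v\|=\tfrac12 .
$$
Since $H\ge\sum_v(1-P_v)$, the energy is at least $k/2$. The fidelity is at most the ground-state expectation of $\prod_v\Pi_v$, which equals $2^{-k}$.

For the matching construction, select $k'=O(N/\ell^D)$ dimers such that every qubit is within distance $O(\ell)$ of one of them. Keep their qubits as references. The remaining qubits are spanned by a forest of height $O(\ell)$ whose roots are adjacent to references. Equation (D.1) supplies the hypothesis of Lemma B.2, so all the remaining dimers can be turned into singlets in depth $O(\ell)$.

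Finally, flip one qubit of each selected dimer. The resulting state has energy $k'/2$ and fidelity $2^{-k'}$. Taking $\ell$ proportional to $p$ proves the claim when $p$ exceeds a constant. For smaller $p$, one block puts every dimer in $|01\rangle$, which gives energy $N/4$ and fidelity $2^{-N/2}$. ∎
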